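# A Sharp Threshold for the Global Solvability of the Optimal Portfolio Deleveraging Problem with Cross Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal portfolio deleveraging (OPD) with cross impact is a non-convex quadratic program. The known bounds for solving it globally are exponential in the number of negative eigenvalues, yet successive convex optimization (SCO), a local method, has been observed to return the global optimum. We identify a mechanism that produces this behavior and determine its exact threshold. The impact matrices are deterministic, the cross impact is diffuse, and the initial position values are independent with densities at most $1/\sigma_i$. Take the Hessian of the Lagrangian and replace its diagonal by $\sigma_1,\dots,\sigma_m$. If the result is positive definite with a margin over the relevant range of multipliers, then with high probability the OPD problem has exactly one KKT point. SCO then reaches an $\epsilon$-optimal solution from every feasible start in a number of steps polynomial in the problem size and linear in $\log(1/\epsilon)$. The number of negative eigenvalues plays no role. The condition is sharp: if it is relaxed by any fixed factor, the problem admits no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$. Under a slightly stronger condition, a single eigenvalue computation certifies global optimality.

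## 1. Introduction

An investor who breaches a leverage limit must sell assets, and the sales depress the prices at which the remaining positions are valued. Brown et al. (2010) formulate the choice of what to sell as a quadratic program, assuming diagonal impact matrices and convexity. Chen et al. (2014) drop convexity and keep diagonality. Trades in one stock do move the prices of others, however (Benzaquen et al. 2017).

Luo et al. (2020) allow general impact matrices and give two algorithms. The first, SCO, is a local method that converges to a KKT point. The second is a branch-and-bound method whose complexity bound is of order $\epsilon^{-r/2}$, where $r$ counts the directions of negative curvature. Their paper leaves two questions open. Can the problem be solved globally and efficiently when $r$ is large? And why did SCO alone find the global optimum throughout their experiments?

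The general theory of quadratic programming answers neither question. The approximation algorithms of Vavasis (1992), Luo et al. (2019) and Del Pia (2026) need $r$ to be fixed. Exact minimization is NP-hard with one negative eigenvalue (Pardalos and Vavasis 1991), even over a box (see Chen and Xia 2026). Merely finding a KKT point over a box is CLS-complete (Fearnley et al. 2023). Semidefinite relaxations are known to be exact for some random programs (Burer and Ye 2020, Chen 2026), but those results draw the quadratic forms themselves at random and concern other feasible sets.

In this paper, we show that heterogeneity among the assets can take the place of convexity. We keep the impact matrices deterministic and let only the initial prices be random. We define an *impact index* $\lambda$, the largest negative curvature produced by the cross terms of the Lagrangian, measured in units of price dispersion. We assume that cross impact is *diffuse*: each cross term, and the sum of the squared cross terms in each row, is smaller than the diagonal terms by a polylogarithmic factor. This allows all but about $\sqrt m$ of the $m$ eigenvalues to be negative.

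Our main result is that the problem changes character at $\lambda=1$.

* If $\lambda\le1-\gamma$, then with high probability the global optimum is the only KKT point (Theorem 2), and SCO converges to it linearly from every feasible start (Theorem 3).
* If we only require $\lambda\le1+\gamma$, the problem is intractable unless $\mathrm{NP}=\mathrm{RP}$, even for symmetric, non-negative, positive semidefinite impact matrices (Theorem 4).

The positive results rest on a uniqueness theorem for general box-constrained quadratic programs (Theorem 1). They also apply to the suitably scaled test problems of Luo et al. (2020), for any fraction of negative eigenvalues below one half (Corollary 1).

Our work is related to several other lines of research. The rule that interaction strength times noise density should be below one is classical in mean-field models (Sethna et al. 1993). Mean-field approximations for general matrices (Basak and Mukherjee 2017) are accurate only up to $o(m)$, so they cannot exclude nearby local minima. Excluding all of them is the main task here. A sharp spectral threshold is known for *sampling* from Ising models (Eldan et al. 2022, Galanis et al. 2024), and our reduction shares with the latter paper the idea of weakly coupling slightly supercritical blocks. Our first tool, a joint density bound for the local fields at the optimum, is a multi-coordinate relative of the isolation arguments of Beier and Vöcking (2006). We combine it with Maurey's sampling method (Pisier 1981) and a multi-scale rounding in the style of Haviv and Regev (2017).

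Section 2 formulates the problem and defines the index. Section 3 treats the box-constrained problem. Section 4 establishes global optimality for SCO, Section 5 gives the hardness result, and Section 6 concludes. All proofs are in the e-companion that follows the references.

## 2. Optimal Portfolio Deleveraging Problem

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector and $x_+=\max\{x,0\}$. The normal cone of a box $\mathcal Z$ at $z$ is $N_{\mathcal Z}(z)$. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.1. Problem Formulation

We use the model of Luo et al. (2020). The investor holds $x_0>0$ shares of $m$ assets with prices $p_0$, owes $l_0$, and has equity $e_0=p_0^Tx_0-l_0$. The permanent and temporary impact matrices $\Gamma$ and $\Lambda$ need not be symmetric, and their symmetric parts are $\hat\Gamma$ and $\hat\Lambda$. Put $X=\operatorname{diag}(x_0)$ and
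$$A=X(2\hat\Lambda+\hat\Gamma)X,\qquad B=X(2\hat\Lambda-\hat\Gamma)X,\qquad a=X\Gamma^Tx_0,\qquad v=Xp_0 .$$
If the fraction $u_i$ of position $i$ is sold, the loss of equity and the remaining liability are
$$f(u)=a^Tu+\tfrac12u^TBu,\qquad l(u)=l_0-v^Tu+\tfrac12u^TAu .$$
For a required debt-to-equity ratio $\rho>0$, the OPD problem is
$$\min\ f(u)\quad\text{s.t.}\quad g(u):=l(u)-\rho\,(e_0-f(u))\le0,\quad u\in\mathcal U:=[0,1]^m. \tag{P}$$
Its optimal value is denoted by $f^*$.

For $\alpha\in[0,1]$ let $F_\alpha=(1-\alpha)f+\alpha g$. A feasible $u$ is *stationary* if, for some $\alpha$,
$$0\in\nabla F_\alpha(u)+N_{\mathcal U}(u)\quad\text{and}\quad\alpha g(u)=0 .$$
These are the Fritz John points of (P). They include all KKT points and all local minimizers. For $\alpha>0$, $F_\alpha$ equals $\alpha L_t$ up to a constant, where
$$L_t=l+tf,\qquad t=\rho+(1-\alpha)/\alpha .$$
We call $t$ the *shadow ratio*. It is the debt repaid, at the margin, per dollar of equity lost.

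### 2.2. Price Dispersion and the Impact Index

**Assumption 1.** *The data $\Gamma,\Lambda,x_0$ are deterministic. The position values $v_1,\dots,v_m$ are independent, and $v_i$ has a density bounded by $1/\sigma_i$.*

The distributions are otherwise arbitrary. Common price factors can be accommodated by conditioning on them.

We fix a size parameter $n\ge\max\{m,n_0\}$, where $n_0$ is a large absolute constant, such that
$$1/n\le\sigma_i\le n\ \text{ for all } i,\qquad \|A\|,\ \|B\|,\ \|a\|\le n .$$
We also fix a margin $\gamma\in[1/n,1/3]$ and set
$$\delta=c_0\gamma^4/\log^4n,\qquad \chi=5+2\log n,$$
where $c_0>0$ is a small absolute constant.

**Definition 1.** Write a symmetric matrix as $Q=D-R$, where $D=\operatorname{diag}(\kappa_1,\dots,\kappa_m)$ is its diagonal, and let $\kappa=\min\{1,\kappa_1,\dots,\kappa_m\}$. The *impact index* of $Q$ is $\lambda(Q)=\lambda_{\max}(R)$. We call $Q$ *diffuse* if
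$$\kappa\ge 1/n,\qquad R\succeq-\gamma^{-1}I,\qquad \max_{i,j}|R_{ij}|\le\delta\kappa,\qquad \max_i\sum_jR_{ij}^2\le\delta\kappa .$$
We call $Q$ *subcritical* if it is diffuse and $\lambda(Q)\le1-\gamma$, and *strongly subcritical* if $D-\chi R$ is subcritical.

Strongly subcritical matrices are subcritical. With $\Sigma=\operatorname{diag}(\sigma_i)$, we apply the definition to the normalized Hessian of $L_t$,
$$Q_t=\Sigma^{-1/2}(A+tB)\Sigma^{-1/2}.$$
The inequality $\lambda(Q_t)<1$ says that $A+tB$ becomes positive definite when its diagonal is replaced by $\sigma_1,\dots,\sigma_m$.

Let $\mathcal T$ and $\mathcal T^+$ be the sets of $t\in[0,n]$ for which $Q_t$ is subcritical and strongly subcritical, respectively. All conditions in Definition 1 are convex in $Q$, so both sets are intervals. They do not depend on the realized prices.

**Example 1.** Let $G$ be the Gram matrix of $m$ independent uniform vectors in $\{\pm k^{-1/2}\}^k$, where $k=\lceil\sqrt m\,\rceil$. With high probability, $\|G\|=O(\sqrt m)$ and the off-diagonal entries of $G$ are $O(m^{-1/4}\sqrt{\log m})$. Also $\sum_jG_{ij}^2\le\|G\|$. Hence $Q=m^{-2/3}(2G-I)$ is strongly subcritical for $\gamma=1/3$ and large $n=m$. It has at least $m-k$ negative eigenvalues.

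## 3. The Box-Constrained Problem

In the variables $z=\Sigma^{1/2}u$, minimizing $L_t$ over $\mathcal U$ takes the form
$$\min\ \tfrac12z^TQz-h^Tz\quad\text{s.t.}\quad z\in\mathcal Z:=\prod_{i=1}^m[0,b_i]. \tag{1}$$
Here $b_i=\sqrt{\sigma_i}\in[n^{-1/2},n^{1/2}]$, and the $h_i$ are independent with densities at most $1/b_i$. This section concerns an arbitrary problem of this form in which $Q=D-R$ has a positive diagonal.

### 3.1. The Local Fields at the Optimum

Let $\Pi_i(x)$ be the projection of $x/\kappa_i$ onto $[0,b_i]$, and let $\Pi$ act coordinatewise. For $z\in\mathcal Z$ and any vector $e$,
$$e\in Qz-h+N_{\mathcal Z}(z)\iff z=\Pi(h+Rz+e). \tag{2}$$
For the global minimizer $z^*$ of (1), we call $w=h+Rz^*$ the vector of *local fields*, so that $z^*=\Pi(w)$. Each $w_i$ depends on all of $h$ through a non-convex problem. Nevertheless, $w$ obeys the same density bounds as $h$.

**Lemma 1.** *The minimizer $z^*$ is almost surely unique. For every $S\subseteq\{1,\dots,m\}$, the vector $w_S$ has a density bounded by $\prod_{i\in S}b_i^{-1}$.*

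Lemma 1 needs no condition on $R$. As in Panconesi and Srinivasan (1997), bounds of this product form give an upper-tail inequality.

**Lemma 2.** *Let $\psi_i:\mathbb R\to[0,H]$ be deterministic Borel functions, and let $\mu=\sum_ib_i^{-1}\int\psi_i$. For $\theta\in(0,1]$ and $x>0$,*
$$\Pr\Big\{\sum_i\psi_i(w_i)\ge(1+\theta)\mu+Hx/\theta\Big\}\le e^{-x}.$$

### 3.2. Uniqueness of the KKT Point

From now on $Q$ is subcritical. By (2), a second KKT point $z^*+d$ would satisfy $d=\Pi(w+Rd)-\Pi(w)$. For a fixed shift $\xi_i$ of its field, the expected response of coordinate $i$ is at most $|\xi_i|$, although the actual response can be as large as $|\xi_i|/\kappa$. We show that the expected response governs all $d$ simultaneously.

Let $\eta=c_1\gamma$, where $c_1$ is a small absolute constant. Let $J_i=[0,\kappa_ib_i]$, and let $J_i'$ be this interval extended by $\eta\kappa_ib_i$ at both ends. Define
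$$\beta_i(x)=\min\Big\{\frac1{\kappa_i},\ \frac{b_i}{\operatorname{dist}(x,J_i')}\Big\}\ \text{ if }\operatorname{dist}(x,J_i')\le b_i,\qquad\beta_i(x)=0\ \text{ otherwise}.$$
Put $s_i=1+\beta_i(w_i)$ and $\|d\|_s^2=\sum_id_i^2/s_i$. Direct integration and the bounds $1\le s_i\le2/\kappa$ give
$$b_i^{-1}\!\int\beta_i\le3+2\eta+2\log(1/\kappa)\le\chi-1,\qquad \tfrac\kappa2\|d\|^2\le\|d\|_s^2\le\|d\|^2 . \tag{3}$$

We call deterministic Borel functions $\varphi_i:\mathbb R^2\to[0,\infty)$ *admissible* if $\varphi_i(x,y)$ is non-decreasing in $|y|$ on each half-line and
$$\varphi_i(x,y)\le|y|/\kappa,\qquad b_i^{-1}\!\int\varphi_i(x,y)\,dx\le(1+2\eta)|y| .$$

**Proposition 1.** *Let the $\varphi_i$ be admissible. Let $M_1,M_2$ be deterministic $m\times m$ matrices whose absolute entries and squared row norms are at most $\delta\kappa$. With probability at least $1-n^{-16}$, for every $d$ with $\|d\|_s\le1$, the vectors $\xi=M_1d$ and $\zeta=M_2d$ satisfy $\|\xi\|_\infty\le1$ and*
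$$\sum_{i:\ \xi_i\zeta_i>0}|\zeta_i|\,\varphi_i(w_i,\xi_i)\le\tfrac14\|\xi+\zeta\|^2+C_1\eta\big(\|\xi\|^2+\|\zeta\|^2\big)+\eta . \tag{4}$$
*Here $C_1\ge1$ is an absolute constant that does not depend on $c_0$ or $c_1$.*

We take $c_1=1/(8C_1+32)$, then choose $c_0$ small enough, and finally choose $n_0$ large enough. The next lemma is where the threshold enters.

**Lemma 3.** *Let $-\gamma^{-1}I\preceq R\preceq(1-\gamma)I$, and obtain $M$ from $R$ by replacing each eigenvalue $r$ with $\min\{r^2,|r|\}$. Suppose that $d$, $\xi=Rd$ and $E\ge0$ satisfy*
$$\|d\|_s^2\le d^T\xi+E, \tag{5}$$
$$d^T\zeta\le\tfrac14\|\xi+\zeta\|^2+2C_1\eta\|\xi\|^2+4\eta\|d\|_s^2+E\quad\text{for }\zeta\in\{Rd,\,Md\}. \tag{6}$$
*Then $\|d\|_s^2\le17E/\gamma$.*

**Theorem 1.** *Let $Q$ be subcritical. With probability at least $1-n^{-15}$, the following holds for every function $F(z)=\frac12z^TQ'z-h'^Tz$ with $Q'$ symmetric, $\|Q'-Q\|\le n^{-9}$ and $\|h'-h\|\le n^{-9}$.*

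*(i) $F$ has exactly one KKT point $z'$ over $\mathcal Z$, and*
$$\|z-z'\|\le68(\gamma\kappa)^{-2}\|e\|\qquad\text{for all }z\in\mathcal Z,\ \ e\in\nabla F(z)+N_{\mathcal Z}(z).$$

*(ii) If $Q$ is strongly subcritical, then $Q'+2\operatorname{diag}\big(|\nabla_iF(z')|/b_i\big)\succeq0$.*

Some form of diffuseness is necessary, as the next example shows.

**Example 2.** Let $Q$ consist of $2\times2$ blocks with diagonal entries $\kappa$ and off-diagonal entries $-2\kappa$. Let $b_i=1$, and let $h_i$ be uniform on $[-1,0]$. In each block, $(0,0)$ is a local minimizer, and with probability $\kappa^2$ so is $(1,1)$. For fixed small $\kappa$ there are thus exponentially many local minimizers, although $\lambda(Q)=2\kappa$.

## 4. The SCO Method and Its Global Convergence

### 4.1. Global Optimality of Stationary Points

**Assumption 2.** *$g(0)>0$ and $g(\mathbf 1)\le-1/n$.*

Since $g(\mathbf 1)=(1+\rho)l(\mathbf 1)$, this is a quantitative form of the standing assumptions of Luo et al. (2020). The limit is breached initially, and full liquidation would repay the debt.

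**Assumption 3.** *There is $T\ge\rho$ with $\rho,T\in\mathcal T$ such that every feasible $u$ satisfies $u^T\nabla f(u)\ge1/n$ and $u^T\nabla L_T(u)\ge1/n$.*

The two inequalities say that scaling up a feasible sale costs equity, and that it repays less than $T$ dollars of debt per dollar lost. Suppose, for instance, that $\Gamma$ and $\Lambda$ are non-negative with positive diagonals and $\Gamma$ is symmetric. Then $\nabla f(u)=X\Gamma X(\mathbf 1-u)+2X\hat\Lambda Xu>0$, so the inequalities hold for large $T$ and $n$. The substantive requirement is that $Q_\rho$ and $Q_T$ be subcritical.

**Theorem 2.** *Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-1/n$ on which the following statements hold, simultaneously for all $l_0$ and $\rho$ satisfying Assumption 2.*

*(i) A stationary point $u^*$ of (P) with shadow ratio $t\in\mathcal T$ is a KKT point and is the unique global optimal solution.*

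*(ii) If moreover $t\in\mathcal T^+$, then*
$$A+tB+2\operatorname{diag}\big(|\nabla_iL_t(u^*)|\big)\succeq0 . \tag{7}$$
*In this case the semidefinite relaxation of (P), which replaces $uu^T$ by a matrix $U\succeq uu^T$ with $U_{ii}\le u_i$, has optimal value $f^*$.*

*(iii) If Assumption 3 holds, then (P) has exactly one stationary point.*

Inequality (7) is a deterministic certificate of global optimality, of the type given by Beck and Teboulle (2000) and Jeyakumar et al. (2006). Part (ii) shows that it succeeds with high probability, so that no branching is needed.

### 4.2. The SCO Algorithm

Let $A^-,B^-\succeq0$ have norm at most $n$ and satisfy $A+A^-\succeq0$ and $B+B^-\succeq0$. Luo et al. (2020) obtain such matrices by spectral decomposition. Starting from a feasible $u^0$, SCO takes $u^{k+1}$ to be any optimal solution of the convex problem
$$\begin{aligned}\min_{u\in\mathcal U}\ \ &f(u)+\tfrac12(u-u^k)^TB^-(u-u^k)\\ \text{s.t.}\ \ &g(u)+\tfrac12(u-u^k)^T(A^-+\rho B^-)(u-u^k)\le0 .\end{aligned} \tag{8}$$
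Every iterate is feasible for (P).

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $\mathcal E$ occurs. Then, for every feasible $u^0$ and every $k$,*
$$f(u^k)-f^*\le(1-n^{-C})^k\,\big(f(u^0)-f^*\big).$$
*In particular, for $\epsilon\in(0,1)$, SCO finds a feasible $\epsilon$-optimal solution after at most $n^C\log(n/\epsilon)$ convex subproblems.*

The proof follows the error-bound approach of Luo and Tseng (1993). The rate is global because the bound in Theorem 1 holds on the whole box. If each subproblem is solved feasibly to accuracy $\epsilon'$, the same proof gives an additional error of at most $n^C\epsilon'$.

### 4.3. Randomly Generated Test Problems

Luo et al. (2020) draw $p_{0,i}$ uniformly from $[10,100]$ and $x_{0,i}$ uniformly from $[500,1000]$, and take $l_0=25e_0$ and $\rho=18$. They draw matrices $Y,Z$ with independent entries uniform on $[10^{-6},10^{-5}]$ and set
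$$\Lambda+\tfrac12\Gamma=Y-\nu_YI,\qquad\Lambda-\tfrac12\Gamma=Z-\nu_ZI .$$
The shifts $\nu_Y,\nu_Z$ are midpoints of consecutive eigenvalues of the symmetric parts of $Y,Z$. They are chosen so that $A$ and $B$ have prescribed numbers $k_A$ and $k_B$ of negative eigenvalues.

To let $m$ grow without making the investor insolvent, we multiply $Y$ and $Z$ by $500/m$. This leaves their largest instances, with $m=500$, unchanged.

**Corollary 1.** *Fix $\theta>0$, and let $1\le k_A,k_B\le(\frac12-\theta)m$. With probability tending to one as $m\to\infty$, the test problem has exactly one stationary point, this point satisfies (7), and the conclusion of Theorem 3 holds with $n=m$.*

## 5. Hardness above the Threshold

We now keep every other hypothesis of Theorem 3 and replace the bound $1-\gamma$ on the index by $1+\gamma$. An algorithm may read polynomially many binary digits of the prices.

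**Theorem 4.** *For every rational $\gamma\in(0,1/3]$ there are constants $\rho<T$ and a family of OPD instances, with $n=m$, that have the following properties.*

*(i) $\Gamma$ and $\Lambda$ are symmetric, non-negative and positive semidefinite, and $x_0=\mathbf 1$. The prices are independent and uniform on a common interval of length $\sigma_i=1$.*

*(ii) For every $t\in[\rho,T]$, the matrix $Q_t$ is diffuse and $\lambda(Q_t)\le1+\gamma$. Assumption 2 and the two inequalities of Assumption 3 hold with probability $1-o(1)$.*

*(iii) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, on every instance of the family and with probability at least $3/4$, a feasible $u$ with $f(u)\le(1+1/m)f^*$.*

The probability in (iii) is over the prices and the algorithm's random choices. The theorem also shows that the dispersion in our positive results cannot be replaced by an arbitrarily small perturbation.

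## 6. Conclusions

For diffuse cross impact, the tractability of the OPD problem is governed by the size of the cross impact relative to price dispersion. When the impact index is below one, there are no spurious stationary points and SCO is a global algorithm, however many eigenvalues are negative. When the index may exceed one, the problem is computationally hard.

The results concern large portfolios. We have not optimized the constants, and we make no claim about the NASDAQ examples of Luo et al. (2020), which have at most twenty stocks. We also require the Hessian of the Lagrangian to have a positive diagonal. Two questions remain open: how far diffuseness can be weakened, and whether an efficiently checkable certificate exists all the way up to the threshold.

---

# E-Companion: Proofs of Statements

## EC.1. Proofs in Section 3

**Proof of Lemma 1.** The optimal value of (1) is a finite concave function of $h$, and $-z$ is a supergradient for every minimizer $z$. A finite concave function is differentiable almost everywhere, so the minimizer is almost surely unique.

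Fix $h_{S^c}$, and let $\mathcal H$ be the semialgebraic set of all $h_S$ for which the minimizer is unique. We show that the map $h_S\mapsto w_S$ is injective on $\mathcal H$ and does not decrease volume.

Suppose that two points of $\mathcal H$ give the same $w_S$. Their minimizers then have the same $S$-coordinates $\Pi_i(w_i)$. On the slice of $\mathcal Z$ with these coordinates, the two objectives differ by a constant. By uniqueness, the two minimizers coincide. Hence $h_S=w_S-(Rz^*)_S$ is the same for both points.

Next, partition $\mathcal H$ according to the face of $\mathcal Z$ that contains $z^*$ in its relative interior. Consider one piece, and let $I$ be its set of free coordinates. The matrix $Q_{II}$ is positive semidefinite by optimality, and it is nonsingular by uniqueness. On this piece $z^*_{I^c}$ is constant and
$$z_I^*=Q_{II}^{-1}\big(h_I-Q_{II^c}z^*_{I^c}\big).$$
So $h_S\mapsto w_S$ agrees with an affine map there. Put $K=S\cap I$. We have $w_i=\kappa_iz_i^*$ for $i\in K$, and $\partial w_i/\partial h_j=\mathbb 1\{i=j\}$ for $j\in S\setminus I$. The Jacobian is therefore block triangular, with determinant
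$$\Big(\prod_{i\in K}\kappa_i\Big)\det\big((Q_{II}^{-1})_{KK}\big)\ \ge\ \frac{\prod_{i\in K}\kappa_i}{\det Q_{KK}}\ \ge\ 1 .$$
The first inequality holds because $(Q_{II}^{-1})_{KK}$ is the inverse of a Schur complement that is dominated by $Q_{KK}$. The second is Hadamard's inequality.

By injectivity, the images of the pieces are disjoint. Thus the preimage of a Borel set $\mathcal A\subseteq\mathbb R^S$ has volume at most $\operatorname{vol}(\mathcal A)$. The conditional density of $h_S$ is at most $\prod_{i\in S}b_i^{-1}$, and integrating over $h_{S^c}$ finishes the proof. ∎

**Proof of Lemma 2.** Let $\phi_i=e^{\theta\psi_i/H}-1$, so that $0\le\phi_i\le(1+\theta)\theta\psi_i/H$. By Lemma 1,
$$\mathbb E\prod_i\big(1+\phi_i(w_i)\big)=\sum_S\mathbb E\prod_{i\in S}\phi_i(w_i)\le\prod_i\Big(1+b_i^{-1}\!\int\phi_i\Big)\le e^{(1+\theta)\theta\mu/H}.$$
Markov's inequality gives the claim. ∎

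**Proof of Proposition 1.** *Step 1: Reduction to a deterministic set.* For $p=1,2$ and each $i$, apply Lemma 2 to $\psi_j=(M_p)_{ij}^2\beta_j$, with $H=\delta^2\kappa$, $\theta=1$ and $x=20\log n$. By (3), with probability at least $1-n^{-17}$,
$$\sum_j(M_p)_{ij}^2s_j\le K:=C\delta\kappa\log n\qquad\text{for all }i\text{ and }p. \tag{9}$$
For small $c_0$ we have $K\le1$.

Let $\mathcal V\subseteq\mathbb R^{2m}$ consist of all vectors $V=(M_1d,M_2d)$ such that $\sum_jd_j^2/s_j\le1$ for *some* $s\in[1,2n]^m$ satisfying (9). This set is deterministic. By the Cauchy–Schwarz inequality, $\|V\|_\infty\le\sqrt K\le1$ on $\mathcal V$. It remains to prove (4) for all $V=(\xi,\zeta)\in\mathcal V$.

*Step 2: Covering.* We claim that for $n^{-4}\le r\le\sqrt K$ there is a set $\mathcal C_r\subset\mathbb R^{2m}$ with
$$\log|\mathcal C_r|\le CKr^{-2}\log^2n \tag{10}$$
such that every $V\in\mathcal V$ is within $r$ of $\mathcal C_r$ in the maximum norm.

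Let $V$ arise from $d$ and $s$. Choose a probability vector $\pi$ with $\pi_j\ge d_j^2/(2s_j)+1/(2m)$. Draw $k=\lceil32K/r^2\rceil$ independent indices from $\pi$. For each drawn index $j$, form $d_j/\pi_j$ times the $j$th unit vector, and let $\tilde d$ be the average of these $k$ vectors.

By (9), each coordinate of $(M_1\tilde d,M_2\tilde d)$ is an unbiased estimate of the corresponding coordinate of $V$, with variance at most $2K/k\le r^2/16$. Its error exceeds $r/2$ with probability at most $1/4$. By Hoeffding's inequality, the coordinatewise median of $C\log n$ independent copies is, with positive probability, within $r/2$ of $V$ in all $2m$ coordinates. Fix such an outcome.

Each coefficient $d_j/\pi_j$ has absolute value at most $2m\sqrt{2n}$. Round it to the nearest multiple of $r$. Since the entries of $M_1,M_2$ are at most one in absolute value, each median moves by at most $r/2$. The resulting vector is determined by $Ck\log n$ pairs, each consisting of an index and a rounded coefficient, and each pair has at most $n^C$ possible values. This proves (10).

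*Step 3: Levels.* The *levels* are the integers $\ell\ge0$ for which $r_\ell:=2^{-\ell}\sqrt K\ge n^{-2}$. There are at most $C\log n$ of them. For each $V\in\mathcal V$ and each level, fix $V^\ell\in\mathcal C_{\eta r_\ell}$ within $\eta r_\ell$ of $V$.

Write $V_i=(\xi_i,\zeta_i)$ and $|V_i|=\max\{|\xi_i|,|\zeta_i|\}$. Put $i$ in $I_\ell$ if $\ell$ is the first level at which $|V_i^\ell|\ge r_\ell$. Then
$$r_\ell/2\le|V_i|\le3r_\ell\qquad(i\in I_\ell). \tag{11}$$
An index that belongs to no $I_\ell$ has $|V_i|\le3n^{-2}$. Together, such indices contribute at most $9mn^{-4}/\kappa\le\eta/2$ to the left side of (4).

*Step 4: Union bound.* The tuple $(V^0,\dots,V^\ell)$ determines $I_\ell$. Summing the geometric series from (10), we see that it takes at most $\exp(CK(\eta r_\ell)^{-2}\log^2n)$ values as $V$ ranges over $\mathcal V$. Fix one value. For $i\in I_\ell$, write $V_i^\ell=(\hat\xi_i,\hat\zeta_i)$ and set
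$$\psi_i(x)=\sum_{\varsigma=\pm1}(\varsigma\hat\zeta_i+\eta r_\ell)_+\ \varphi_i\big(x,\ \varsigma(\varsigma\hat\xi_i+\eta r_\ell)_+\big).$$
Consider any $V$ that produces this tuple. By monotonicity, $\psi_i(w_i)$ dominates the $i$th term of (4). Admissibility and (11) give $\psi_i\le32r_\ell^2/\kappa$ and
$$b_i^{-1}\!\int\psi_i\le(1+2\eta)\sum_{\varsigma=\pm1}\big((\varsigma\zeta_i)_++2\eta r_\ell\big)\big((\varsigma\xi_i)_++2\eta r_\ell\big)\le(\xi_i\zeta_i)_++C\eta|V_i|^2 .$$

Apply Lemma 2 with $\theta=\eta$ and $x=CK(\eta r_\ell)^{-2}\log^2n$, where $C$ is large, and take a union bound over all tuples and levels. With probability at least $1-n^{-17}$, for every $V$ and $\ell$, the indices in $I_\ell$ contribute at most
$$\sum_{i\in I_\ell}\big[(\xi_i\zeta_i)_++C_1\eta|V_i|^2\big]+C\delta\eta^{-3}\log^3n .$$
Summed over the levels, the last terms total at most $Cc_0\gamma^4\eta^{-3}$. This is at most $\eta/2$ when $c_0\le c_1^4/(2C)$. The sets $I_\ell$ are disjoint and $(\xi_i\zeta_i)_+\le\frac14(\xi_i+\zeta_i)^2$, so (4) follows. ∎

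**Proof of Lemma 3.** Combining (5) with (6) for $\zeta=\xi$ gives
$$(1-4\eta)\|d\|_s^2\le(1+2C_1\eta)\|\xi\|^2+2E,$$
and hence $\|d\|_s^2\le2\|\xi\|^2+3E$.

Let $r$ be an eigenvalue of $R$, and let $\mu=\min\{r^2,|r|\}$. Then
$$\mu-\tfrac14(\mu+r)^2=\begin{cases}r^2\big(1-\frac14(1+r)^2\big),&-1\le r\le1-\gamma,\\ |r|,&-1/\gamma\le r\le-1.\end{cases}$$
In both cases this is at least $\gamma r^2/2$. Therefore (6) for $\zeta=Md$ yields
$$\tfrac\gamma2\|\xi\|^2\le(2C_1+8)\eta\|\xi\|^2+(1+12\eta)E\le\tfrac\gamma4\|\xi\|^2+2E .$$
So $\|\xi\|^2\le8E/\gamma$, and $\|d\|_s^2\le17E/\gamma$. ∎

**Proof of Theorem 1.** Let $M$ be as in Lemma 3. Since $0\preceq M\preceq R^2$ and $M^2\preceq R^2$, the absolute entries and squared row norms of $M$ are at most $\delta\kappa$. Also $\|Md\|\le\|Rd\|$ for all $d$.

Put $\omega=n^{-3}$. For $n\ge n_0$ we have $3\omega\le\eta\kappa_ib_i$, so $J_i'$ contains the $3\omega$-neighborhood of $J_i$. Call $\tau=2^j\omega$ a *scale* if $j\ge0$ is an integer and $\tau\le2n$. For each scale, define
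$$\varphi_i^\tau(x,y)=\frac{\operatorname{length}\big([x,x+\tau y]\cap J_i'\big)}{\tau\kappa_i},$$
where $[x,x']$ denotes the segment between $x$ and $x'$. These functions are admissible by Fubini's theorem. We work on the event that Proposition 1 holds for every scale, with $(M_1,M_2)=(R,R)$ and with $(M_1,M_2)=(R,M)$. Part (ii) uses two more applications. The total failure probability is at most $n^{-15}$.

*Step 1: A stability estimate.* We claim that, whenever $\|w'-w\|_\infty\le\omega$,
$$d=\Pi(w'+Rd+e)-\Pi(w')\quad\Longrightarrow\quad\|d\|\le34(\gamma\kappa)^{-2}\|e\| . \tag{12}$$
Assume that $d\ne0$, and put $\xi=Rd$ and $E=\|d\|\|e\|/(\gamma\kappa)$. We verify (5) and (6).

For real $y$, the increment $\Pi_i(w_i'+y)-\Pi_i(w_i')$ is zero or has the sign of $y$. Its absolute value is
$$\operatorname{length}([w_i',w_i'+y]\cap J_i)/\kappa_i\le\min\{|y|/\kappa_i,\ b_i\}.$$
It vanishes unless $|y|\ge\operatorname{dist}(w_i',J_i)\ge\operatorname{dist}(w_i,J_i')$. Its absolute value is therefore at most $s_i|y|$. Taking $y=\xi_i+e_i$ gives $\|d\|_s^2\le d^T(\xi+e)$, which implies (5).

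Next let $d'=\Pi(w'+\xi)-\Pi(w')$, so that $\|d-d'\|\le\|e\|/\kappa$. Note that $\|d\|_s\le\|b\|\le n$. Let $\tau$ be the least scale with $\tau\ge\|d\|_s$. Put $\nu=\tau$ if $\|d\|_s\ge\omega$, and $\nu=\|d\|_s$ otherwise. In both cases $\|d\|_s\le\nu\le2\|d\|_s$, and we claim that
$$|d_i'|\le\nu\,\varphi_i^\tau(w_i,\xi_i/\nu). \tag{13}$$

If $\nu=\tau$, then (13) follows from $J_i+(w_i-w_i')\subseteq J_i'$. Otherwise $\tau=\omega$, and Proposition 1 gives $|\xi_i|\le\nu<\omega$. In that case, if $d_i'\ne0$, the segment $[w_i,w_i+\omega\xi_i/\nu]$ lies within $3\omega$ of $J_i$, and hence inside $J_i'$. The right side of (13) then equals $|\xi_i|/\kappa_i\ge|d_i'|$.

Apply (4) to $d/\nu$ and multiply by $\nu^2$. By (13), for $\zeta\in\{Rd,Md\}$,
$$\zeta^Td'\le\tfrac14\|\xi+\zeta\|^2+2C_1\eta\|\xi\|^2+4\eta\|d\|_s^2 .$$
Since $\|\zeta\|\le\|d\|/\gamma$, we also have $\zeta^T(d-d')\le E$. This proves (6). Lemma 3 and (3) now give $\frac\kappa2\|d\|^2\le17E/\gamma$, which is (12).

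*Step 2: Proof of (i).* Let $z'$ be any KKT point of $F$, and put $\bar e=(Q-Q')z'+h'-h$. Then $\|\bar e\|\le2n^{-8}$, and (2) gives
$$z'=\Pi(w'),\qquad\text{where }w':=w+R(z'-z^*)+\bar e .$$
Applying (12) with base point $w$ gives $\|z'-z^*\|\le68n^{-4}$. The rows of $R$ have norm at most one, so $\|w'-w\|_\infty\le\omega$.

Now let $e\in\nabla F(z)+N_{\mathcal Z}(z)$, and put $d=z-z'$. By (2),
$$z=\Pi\big(w'+Rd+(Q-Q')d+e\big).$$
Applying (12) with base point $w'$ gives $\|d\|\le34(\gamma\kappa)^{-2}(n^{-9}\|d\|+\|e\|)$. Since $(\gamma\kappa)^{-2}\le n^4$, the stated bound follows. The case $e=0$ gives uniqueness.

*Step 3: Proof of (ii).* We first show that $R\preceq\operatorname{diag}(1/s_i)$. If not, there are $\mu>1$ and $d$ with $\|d\|_s=1$ such that $s_i(Rd)_i=\mu d_i$ for all $i$. Put $\tilde R=\chi R$ and $\xi=\tilde Rd$, and form $\tilde M$ from $\tilde R$ as in Lemma 3. Then $d_i=s_i\xi_i/(\mu\chi)$, so (5) holds with $E=0$.

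The functions $\varphi_i(x,y)=\beta_i(x)|y|/(\chi-1)$ are admissible by (3). For every $\zeta$,
$$d^T\zeta\le\frac1\chi\sum_i(\xi_i\zeta_i)_++\frac{\chi-1}\chi\sum_{i:\ \xi_i\zeta_i>0}|\zeta_i|\varphi_i(w_i,\xi_i).$$
Proposition 1, applied to $(\tilde R,\tilde R)$ and $(\tilde R,\tilde M)$, therefore gives (6) for $\tilde R$ with $E=0$. Lemma 3 forces $d=0$, a contradiction.

Finally, $\nabla F(z')=Dz'-w'$, so
$$|\nabla_iF(z')|=\operatorname{dist}(w_i',J_i)\ge\Delta_i:=\operatorname{dist}(w_i,J_i').$$
Put $y_i=\max\{\kappa_i,\Delta_i/b_i\}$. If $\Delta_i\le b_i$, then $1/s_i=y_i/(1+y_i)$, and
$$\kappa_i+2\Delta_i/b_i-1/s_i\ge y_i^2/(1+y_i)\ge\kappa^2/2 .$$
If $\Delta_i>b_i$, then $s_i=1$ and the left side is at least one. Hence $Q+2\operatorname{diag}(|\nabla_iF(z')|/b_i)\succeq\frac12\kappa^2I$. Since $\|Q'-Q\|\le\kappa^2/2$, part (ii) follows. ∎

## EC.2. Proofs in Section 4

**Proof of Theorem 2.** In the variables $z=\Sigma^{1/2}u$, the function $L_t$ is, up to a constant, the objective of (1) with $Q=Q_t$ and $h=\Sigma^{-1/2}(v-ta)$. Both $Q$ and $h$ are $n^2$-Lipschitz in $t$. Choose $n^{-11}$-nets of $\mathcal T$ and $\mathcal T^+$ with at most $3n^{12}$ points in total, and let $\mathcal E$ be the event that Theorem 1 holds at every net point.

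Then $\Pr(\mathcal E)\ge1-1/n$, and $\mathcal E$ involves neither $l_0$ nor $\rho$. On $\mathcal E$, for every $t\in\mathcal T$, the function $L_t$ has a unique KKT point $u(t)$ over $\mathcal U$. This point is necessarily its unique minimizer, and
$$\|u-u(t)\|\le n^C\|e\|\qquad\text{for all }u\in\mathcal U,\ \ e\in\nabla L_t(u)+N_{\mathcal U}(u). \tag{14}$$

(i) We have $g(u^*)=0$ and $u^*=u(t)$. So $u^*$ is the unique minimizer of $g+(t-\rho)f$ over $\mathcal U$. The case $t=\rho$ is impossible because $g(\mathbf 1)<0$. Hence $t>\rho$, and $u^*$ is a KKT point. Every other feasible $u$ satisfies
$$(t-\rho)f(u)\ge g(u)+(t-\rho)f(u)>(t-\rho)f(u^*).$$

(ii) Inequality (7) is Theorem 1(ii) in the variables $u$. It shows that
$$\mathcal L(u)=g(u)+(t-\rho)f(u)+\sum_i|\nabla_iL_t(u^*)|\,(u_i^2-u_i)$$
is convex. The KKT conditions give $\nabla\mathcal L(u^*)=0$ and $\mathcal L(u^*)=(t-\rho)f^*$. If $(u,U)$ is feasible for the relaxation and has objective value $\tilde f$, then
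$$(t-\rho)\tilde f\ge\mathcal L(u)+\tfrac12\big\langle\nabla^2\mathcal L,\ U-uu^T\big\rangle\ge(t-\rho)f^* .$$
The point $(u^*,u^*u^{*T})$ attains this bound.

(iii) Let $u$ be feasible. If $\alpha>0$ and $t\ge T$, Assumption 3 gives
$$u^T\nabla F_\alpha(u)\ge\frac{1+t-T}{n(1+t-\rho)}\ge\frac1{2n^2}. \tag{15}$$
The same lower bound $1/(2n^2)$ holds for $\alpha=0$. On the other hand, a stationary point satisfies $u^T\nabla F_\alpha(u)\le0$, because $0\in\mathcal U$. Every stationary point therefore has a shadow ratio in $[\rho,T]\subseteq\mathcal T$, and (i) applies. A global minimizer exists and is stationary. ∎

**Proof of Theorem 3.** Put $H=4n^2$. This bounds the norms of the Hessians of every $F_\alpha$ and of both functions in (8). The oscillation of $f$ on $\mathcal U$ is at most $3n^2$. Fix $u=u^k$ and define
$$G_\alpha=\max_{y\in\mathcal U}\Big\{-\nabla F_\alpha(u)^T(y-u)-\tfrac H2\|y-u\|^2\Big\}\ge0 .$$
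By the minimax theorem, the non-negative number $\pi=\min_{\alpha\in[0,1]}\{G_\alpha-\alpha g(u)\}$ equals
$$\max_{y\in\mathcal U}\Big[\min\big\{-\nabla f(u)^T(y-u),\ -g(u)-\nabla g(u)^T(y-u)\big\}-\tfrac H2\|y-u\|^2\Big].$$
A maximizer is feasible for (8) and has objective value at most $f(u)-\pi$ there. Thus $f(u^{k+1})\le f(u)-\pi$. It suffices to prove that
$$G_\alpha-\alpha g(u)\ge n^{-C}\big(f(u)-f^*\big)\qquad\text{for all }\alpha\in[0,1]. \tag{16}$$

*Case 1: $\alpha=0$ or $t\ge T$.* Take $y=(1-\theta)u$ with $\theta=1/(2n^2Hm)$. By (15), $G_\alpha\ge1/(8n^4Hm)$. Since $f(u)-f^*\le3n^2$, (16) follows.

*Case 2: $t\in[\rho,T]$.* Here $\alpha\ge1/(2n)$. Let $y$ attain $G_\alpha$. Then $G_\alpha\ge\frac H2\|y-u\|^2$, and
$$\nabla F_\alpha(y)-\nabla F_\alpha(u)-H(y-u)\in\nabla F_\alpha(y)+N_{\mathcal U}(y).$$
The vector on the left has norm at most $2H\|y-u\|$. By (14) and the triangle inequality, $\|u-u(t)\|^2\le n^CG_\alpha$. Using $u(t)$ as a trial point in the definition of $G_\alpha$ gives
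$$G_\alpha\ge F_\alpha(u)-F_\alpha(u(t))-H\|u-u(t)\|^2 .$$
Together, these bounds yield $G_\alpha\ge\theta\,(F_\alpha(u)-\min_{\mathcal U}F_\alpha)$ with $\theta=n^{-C}\le1$.

We now use $g(u)\le0$, and bound $\min_{\mathcal U}F_\alpha$ by its values at the optimal solution and at $\mathbf 1$. This gives
$$G_\alpha-\alpha g(u)\ge\theta\Big((1-\alpha)f(u)-\min_{\mathcal U}F_\alpha\Big)\ge\theta\max\Big\{(1-\alpha)(f(u)-f^*),\ \frac\alpha n-3n^2(1-\alpha)\Big\}.$$
If $1-\alpha\ge1/(12n^3)$, the first term gives (16). Otherwise the second term is at least $1/(4n)$, which also gives (16). ∎

**Proof of Corollary 1.** All statements below hold with probability tending to one, and implied constants may depend on $\theta$. Let $\mu=2.75\times10^{-3}$. The norm bound for matrices with independent bounded entries (Vershynin 2018, Theorem 4.4.5) shows that $Y$ and $Z$ are within $O(m^{-1/2})$ of $\frac\mu m\mathbf 1\mathbf 1^T$. Wigner's semicircle law (Anderson et al. 2010, Theorem 2.1.1) and rank-one interlacing then show that $-\nu_Y$ and $-\nu_Z$ are positive and of exact order $m^{-1/2}$.

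Consequently $\|\Gamma\|=O(m^{-1/2})$ and $\|a\|=O(1)$. Both $A$ and $B$ are within $O(m^{-1/2})$ of $\frac{2\mu}mx_0x_0^T$. We condition on $x_0,Y,Z$, so that Assumption 1 holds with $\sigma_i=90x_{0,i}$.

Since $e_0=\mathbf 1^Tv/26$, the law of large numbers gives
$$e_0/m\to55\cdot750/26>1586,\qquad\mathbf 1^TA\mathbf 1/(2m)\to750^2\mu<1547 .$$
Thus $l(\mathbf 1)=\frac12\mathbf 1^TA\mathbf 1-e_0\le-m$ and $g(0)=7e_0>0$. This is Assumption 2.

A feasible $u$ satisfies $v^Tu\ge7e_0-O(\sqrt m)$, so $x_0^Tu=\Omega(m)$. It follows that $u^T\nabla f(u)=a^Tu+u^TBu=\Omega(m)$, while $|u^T\nabla l(u)|=O(m)$. The inequalities of Assumption 3 therefore hold for a constant $T$.

For $t\in[\rho,T]$, the matrix $Q_t=D-R$ has diagonal entries of exact order $m^{-1/2}$. Moreover $|R_{ij}|=O(1/m)$, $\|R\|=O(1)$ and $\lambda_{\max}(R)=O(m^{-1/2})$. So $Q_t$ is strongly subcritical for $n=m$ and $\gamma=\log^{-2}m$. Theorems 2 and 3 apply, since they allow $l_0$ to depend on the prices. ∎

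## EC.3. Proofs in Section 5

**Proof of Theorem 4.** Independent Set is NP-complete on cubic graphs (Garey and Johnson 1979, problem GT20). By complementation, Clique is NP-complete on regular graphs. Let $W$ be the adjacency matrix of a regular graph on $N$ vertices, and let $k$ be the target clique size. We may assume that $N$ is large, that $2\le k<N$, and that there are at least $\binom k2$ edges. Implied constants below may depend on $\gamma$.

*Construction.* Set
$$\rho=1+\lceil36/\gamma\rceil,\quad T=\rho+6,\quad\varepsilon=\frac\gamma{4N},\quad K=N^8,\quad m=NK,\quad G=\Big(1+\frac\gamma4\Big)I+\varepsilon W .$$
Then $G\succeq I$, and all rows of $G$ have the same sum $g_0\le1+\gamma/2$. Each vertex corresponds to a block of $K$ assets. Let $\Gamma_0=G\otimes(\mathbf 1_K\mathbf 1_K^T/K)$ and
$$x_0=\mathbf 1,\qquad\Gamma=\frac{\mathbf 1\mathbf 1^T}m+\frac{\Gamma_0}{\rho-1},\qquad\Lambda=\frac{\mathbf 1\mathbf 1^T}{2m}+\frac{N^{-3}}{2(1+\rho)}I .$$
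Thus $a=a_0\mathbf 1$, where $a_0=1+g_0/(\rho-1)$. Let $p_{0,i}=\rho a_0+3-U_i$, where the $U_i$ are independent and uniform on $[0,1]$. Choose the deterministic rational number $l_0$ so that $\mathbb E\,g(0)=K\Phi_0$, where
$$\Phi_0=3k-\frac{k^2}N+\frac{\gamma k}8+\varepsilon\Big(\binom k2-\frac12\Big).$$
Property (i) holds by construction.

*The index.* We have
$$Q_t=\frac{1+t}{1+\rho}N^{-3}I-Z_t,\qquad Z_t=\frac{t-1}{\rho-1}\Gamma_0-\frac2m\mathbf 1\mathbf 1^T .$$
For $t\in[\rho,T]$, the diagonal entries of $Z_t$ lie in $[0,2/K]$, and $R$ is the off-diagonal part of $Z_t$. Hence
$$-3I\preceq R\preceq(1+\gamma/6)(1+\gamma/2)I\preceq(1+\gamma)I .$$
The entries and squared row norms of $R$ are $O(N^{-8})$, while $\kappa\ge N^{-3}/2$. So $Q_t$ is diffuse for large $N$.

*Block averages.* For $u\in\mathcal U$, let $\mu\in[0,1]^N$ be its vector of block averages, and put $S=\mathbf 1^T\mu$. Define
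$$\Phi(\mu)=\Phi_0-3S+\frac{S^2}N-\frac12\mu^T(G-I)\mu,\qquad\Psi(\mu)=a_0S-\frac{\mu^TG\mu}{2(\rho-1)} .$$
Then $f(u)/K=\Psi(\mu)+O(N^{-2})$, and
$$g(u)=g(0)+\sum_iU_iu_i+K\Big(-3S+\frac{S^2}N-\frac12\mu^TG\mu\Big)+\frac{\|u\|^2}{2N^3}.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), with probability at least $1-2Ne^{-2N^2}$ the empirical distribution function of the $U_i$ in every block is within $N^{-3}$ of the uniform one. We work on this event. It gives $g(0)/K=\Phi_0+O(N^{-2})$. For sums over block $j$, it also gives
$$\frac1K\sum_iU_iu_i\ge\mu_j^2-\frac1K\sum_i(\mu_j-U_i)_+\ge\frac{\mu_j^2}2-N^{-3}.$$
Therefore
$$g(u)/K\ge\Phi(\mu)-O(N^{-2}), \tag{17}$$
with equality up to $O(N^{-2})$ when $\mu\in\{0,1\}^N$.

*The assumptions.* We have $\Phi(0)\ge2k$ and $\Phi(\mathbf 1)\le-(N-k)(2-k/N)\le-1$, so Assumption 2 holds. On $\mathcal U$ we have $\nabla f\ge\mathbf 1$ and $\nabla g\ge-5\cdot\mathbf 1$. Hence $\nabla L_T=\nabla g+6\nabla f\ge\mathbf 1$. Every feasible $u$ satisfies $\mathbf 1^Tu\ge g(0)/5\ge1$, so the inequalities of Assumption 3 hold. This completes the proof of (ii).

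*The gap.* On $[0,1]^N$, the partial derivatives of $\Phi$ lie in $[-4,-1]$, and those of $\Psi$ are at least one. Both functions are concave on the slice $S=k$. Their minima on this slice are thus attained at indicator vectors of $k$-sets.

At a $k$-set spanning $j$ edges, $\Phi$ equals $\varepsilon(\binom k2-j-\frac12)$. At the same set,
$$\Psi\ge\Psi_k:=a_0k-\frac{(1+\gamma/4)k+2\varepsilon\binom k2}{2(\rho-1)},$$
with equality for a clique.

If the graph has a $k$-clique, selling exactly the corresponding blocks gives $\Phi=-\varepsilon/2$. This sale is feasible, so $f^*/K\le\Psi_k+O(N^{-2})$.

If the graph has no $k$-clique, then $\Phi\ge\varepsilon/2$ whenever $S\le k$. Hence $\Phi\ge\varepsilon/10$ whenever $S\le k+\varepsilon/10$. By (17), every feasible $u$ has $S>k+\varepsilon/10$, and so $f(u)/K\ge\Psi_k+\varepsilon/10-O(N^{-2})$.

Since $\Psi_k\le2N$ and $m=N^9$, the loss of a feasible $(1+1/m)$-approximate solution is below $K(\Psi_k+\varepsilon/20)$ exactly when a $k$-clique exists. A reduction can generate the binary digits of the prices on demand. An algorithm as in (iii) would therefore give $\mathrm{NP}\subseteq\mathrm{BPP}$, which is equivalent to $\mathrm{NP}=\mathrm{RP}$. ∎
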